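\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb,booktabs,tabularx,enumerate}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\Pind}{\mathcal{P}_{\mathrm{ind}}}
\newcommand{\Pdep}{\mathcal{P}_{\mathrm{dep}}}
\newcommand{\hC}{\widehat{C}}
\newcommand{\hQ}{\widehat{Q}}
\newcommand{\hG}{\widehat{G}}
\newcommand{\hmu}{\widehat{\mu}}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\expit}{expit}
\DeclareMathOperator{\logit}{logit}

\title{Localized inference for individual treatment effects\\ when the relevant covariates are unknown}
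\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Delbianco and Tohm\'e (2026) proved that a kernel-localized conformal interval covers the counterfactual of a fixed query up to a localization error. That error is small only if the kernel concentrates on the right covariates. We show that these covariates need not be identified. We extend their bound, under the same assumptions, to signed combinations of kernels, and we add an upper bound on coverage. If $s$ of the $p$ covariates matter and the rest are independent noise, one fixed inclusion--exclusion combination has error no larger than that of the kernel that knows the relevant set. Under $\beta$-H\"older smoothness, $\beta\le1$, we then determine the minimax excess length of intervals that are valid at the query. It has the order of the solution $r$ of $nr^{2+s/\beta}=\log\{1+\binom ps r\}$. Its dependence on $p$ is polynomial until $\binom ps$ reaches $n^{\beta/(2\beta+s)}$, and logarithmic afterwards. For $p$ up to a small power of $n$, the same rate holds with dependent covariates and an arbitrary unknown propensity score. For fixed $p\ge2s+6$ the rate is $n^{-\beta/(\beta+s)}$, whereas the original procedure cannot beat $(n\log n)^{-\beta/(2\beta+s)}$, however its kernel and bandwidth are learned.

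\medskip\noindent\emph{Keywords:} conformal prediction; individual treatment effect; pointwise coverage; irrelevant covariates; inclusion--exclusion; minimax rate.
\end{abstract}

\section{Introduction}\label{sec:intro}

An interval for the treatment effect $\tau_q=Y_q(1)-Y_q(0)$ of a particular unit should be calibrated at that unit's covariates $x_q$. The conformal intervals of Lei and Cand\`es (2021) are calibrated on average over the population, and no informative method is valid at every point without assumptions (Barber et al., 2021). Delbianco and Tohm\'e (2026) measure what is lost in between. They weight the calibration sample by a kernel $K$ around $x_q$. Their Theorem~1 states that coverage at $x_q$ is at least $1-\alpha-\varepsilon(K)$, where $\varepsilon(K)$ is the average distance between the score distribution at a neighbor and at the query.

This guarantee is only as good as the kernel. When $s$ out of $p$ covariates matter, localizing in all $p$ directions wastes the sample, so they learn the directions from variable importance on a training fold. Their theorem leaves open how well that can work. We show that it meets a barrier. A covariate may affect the scores near $x_q$ too weakly to be detected, and still strongly enough to be the leading source of miscoverage.

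We avoid the barrier by making the irrelevant covariates cancel. Take $s=1$. Let $F_{\{j\}}$ be the score distribution among units that are close to the query in coordinate $j$ and in no other, and let $F_\emptyset$ be that among units that are close in none. If $j$ is a noise covariate, then $F_{\{j\}}=F_\emptyset$. Hence
\[
F_{\{1\}}+\dots+F_{\{p\}}-(p-1)F_\emptyset
\]
is the distribution localized in the relevant coordinate, whichever it is. The empirical version of this sum is noisy. But noise enters coverage and expected length through its variance rather than its standard deviation, so many terms can be afforded.

We prove three results.
\begin{enumerate}[(1)]
\item A finite-sample, two-sided coverage bound for signed combinations of kernels, with the localization error of the oracle kernel as a special case (Theorem~\ref{thm:main}). With a single kernel it gives the guarantee $1-\alpha-\varepsilon(K)$.
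\item The minimax rate, jointly in $n$ and $p$, for coverage and length at the query when the relevant covariates are unknown (Theorem~\ref{thm:rate}). The upper and lower bounds match up to constants.
\item A lower bound showing that the procedure of Delbianco and Tohm\'e is polynomially slower in moderate dimension, for every way of learning its kernel (Proposition~\ref{prop:kernel}).
\end{enumerate}
Table~\ref{tab:contrib} records the origin of each ingredient.

\begin{table}[t]
\footnotesize\centering
\caption{Borrowed and new ingredients.}\label{tab:contrib}
\begin{tabularx}{\textwidth}{XXX}
\toprule
Component & Origin & Role here\\
\midrule
Localization error & Delbianco and Tohm\'e (2026) & The bound we improve\\
From counterfactuals to effects & Lei and Cand\`es (2021) & Unchanged (Corollary~\ref{cor:ite})\\
Poissonization, optional stopping, M\"obius inversion & Classical & Tools for Theorem~\ref{thm:main}\\
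Minimax linear weights & Donoho (1994) & Tool for Theorem~\ref{thm:rate}(ii)\\
Oracle error without selection & --- & New (Theorem~\ref{thm:main}(ii))\\
Sharp dependence on $p$; barrier for learned kernels & --- & New (Theorem~\ref{thm:rate}, Proposition~\ref{prop:kernel})\\
\bottomrule
\end{tabularx}
\end{table}

Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:setup} fixes notation. Section~\ref{sec:method} gives the procedure and its coverage. Section~\ref{sec:rate} states the rates, and Section~\ref{sec:impl} describes the intervals that attain them. Section~\ref{sec:discussion} discusses limitations. The Appendix contains all proofs.

\section{Related work}\label{sec:related}

\subsection{Conformal inference for counterfactuals}
Lei and Cand\`es (2021) and Delbianco and Tohm\'e (2026) both use the weighted conformal quantile of Tibshirani et al.\ (2019), the former with propensity weights and the latter with kernel weights. The weights are likelihood ratios, so they are nonnegative. Bhattacharyya and Barber (2024) calibrate to a convex mixture of strata. Signed combinations of empirical score distributions occur in corrections for label noise (Sesia et al., 2025). Our use of a data-dependent threshold as a stopping time is modeled on Storey et al.\ (2004).

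\subsection{Localized and conditional coverage}
Localized methods were developed by Lei and Wasserman (2014), Guan (2023) and Hore and Barber (2025). Gibbs et al.\ (2025) guarantee coverage over a linear class of covariate shifts. Three recent papers give rates. For randomly localized intervals, Min et al.\ (2026) bound the pointwise coverage error by a multiple of $h+\{\log n/(nh^p)\}^{1/2}$, where $h$ is the bandwidth. Conrad et al.\ (2026) control the coverage and length of the realized interval at the rate $n^{-\beta/(2\beta+p)}$, up to logarithms. Ohn (2026) shows that this exponent is minimax for realized coverage.

These rates involve the ambient dimension. Even with the relevant covariates given, they would become $n^{-\beta/(2\beta+s)}$. Like Delbianco and Tohm\'e and Min et al., we average coverage over the calibration sample. Our faster rates therefore do not conflict with lower bounds for realized coverage, which is a different criterion.

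\subsection{Unknown structure in nonparametric problems}
In regression, unknown structure is usually handled by selection (Goldenshluger and Lepski, 2008), and the price of sparsity is logarithmic in $p$ (Yang and Tokdar, 2015). The price in our problem is polynomial over a wide range. Our coefficients come from ANOVA-type decompositions (Hoeffding, 1948; Kuo et al., 2010). Our minimax lower bound uses a $\chi^2$ inequality between bias and variance (Brown and Low, 1996), applied to a mixture of sparse alternatives. Closely related arguments for Gaussian sequences appear in Collier et al.\ (2017) and Derumigny and Schmidt-Hieber (2023).

\section{Setup and targets}\label{sec:setup}

\subsection{Potential outcomes and the query}
The units $(X_i,T_i,Y_i(0),Y_i(1))$ are i.i.d., with $X_i\in\R^p$ and $T_i\in\{0,1\}$. We keep the assumptions of Delbianco and Tohm\'e.

\begin{assumption}\label{ass:causal}
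The observed outcome is $Y_i=Y_i(T_i)$, with no interference between units. Moreover $(Y(0),Y(1))\perp T\mid X$, and $\eta\le\Prob(T=1\mid X)\le1-\eta$ for some $\eta>0$.
\end{assumption}

Fix an arm $t$ and a predictor $\hmu$. The score of a unit is $V=|Y(t)-\hmu(X)|$. Let $G_x$ be its distribution function given $X=x$, and put $G=G_{x_q}$. By Assumption~\ref{ass:causal}, $G_x$ is also the law of the observed score given $X=x$ and $T=t$. The query is either a new unit or a unit of arm $1-t$ that was not used for training. In both cases its score has law $G$ and is independent of the data used below. We write $\cov(\hC)$ for the probability that $Y_q(t)\in\hC$, given $X_q=x_q$ and, in the second case, $T_q=1-t$.

\subsection{Localization error}
Let $\|\cdot\|$ be the supremum norm in the score variable. For a kernel $K:\R^p\to[0,1]$ with $\E[K(X)\mid T=t]>0$, let $P_K$ be the law of $X$ given $T=t$, tilted by $K$. Set
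\[
F_K=\int G_x\,dP_K(x),\qquad \varepsilon(K)=\int\|G_x-G\|\,dP_K(x)\ \ge\ \|F_K-G\|.
\]
Theorem~1 of Delbianco and Tohm\'e concerns the conformal interval weighted by a kernel that is largest at $x_q$. It gives coverage at least $1-\alpha$ for a unit drawn from $P_K$, and $\cov(\hC)\ge1-\alpha-\varepsilon(K)$.

\section{Signed localization for counterfactuals}\label{sec:method}

\subsection{Sample splitting}
The inputs are $\hmu$, finitely many kernels $K_B$ with $\sum_BK_B\le1$, and nonzero real coefficients $a_B$ with $\sum_Ba_B=1$. They may be learned on a training fold, on which we condition throughout this section.

\subsection{The procedure}\label{sec:procedure}
\begin{enumerate}[(i)]
\item \emph{Strata.} Independently assign each calibration unit of arm $t$ to stratum $B$ with probability $K_B(X_i)$, and to no stratum with the remaining probability. Let $n_B$ be the size of stratum $B$.
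\item \emph{Thinning.} Draw independent $N_B\sim\mathrm{Poisson}(n_B/2)$. Keep the first $N_B$ units of stratum $B$, each with weight $2a_B/n_B$. Put $\bar w=\max_B2a_B/n_B$.
\item \emph{Threshold.} If some $n_B=0$, some $N_B>n_B$, or $\bar w>\alpha$, set $\hQ=\infty$. Otherwise add up the weights of the kept units in decreasing order of score, breaking ties at random. Let $\hQ$ be the score at which the sum first exceeds $\alpha-\bar w$, and let $\hQ=0$ if it never does.
\item \emph{Interval.} Report $\hC=[\hmu(x_q)-\hQ,\ \hmu(x_q)+\hQ]$.
\end{enumerate}

Our main choice of inputs is the following. Take univariate kernels $k_1,\dots,k_p$ with values in $[0,1]$, centered at the coordinates of $x_q$. Let $\cA$ be a nonempty family of subsets of $\{1,\dots,p\}$ that is closed under taking subsets, and let $U$ be its union. For $B\in\cA$ put
\begin{equation}\label{eq:ie}
K_B(x)=\prod_{j\in B}k_j(x_j)\prod_{j\in U\setminus B}\{1-k_j(x_j)\},\qquad
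a_B=\sum_{A\in\cA:\,A\supseteq B}(-1)^{|A\setminus B|}.
\end{equation}
Then $\sum_BK_B\le1$ and $\sum_Ba_B=1$. We require each $K_B$ to have positive mean in arm $t$, and we discard the strata with $a_B=0$.

\subsection{Coverage guarantees}
Define
\[
F=\sum_Ba_BF_{K_B},\qquad b=\|F-G\|,\qquad \nu=2\sum_B\frac{a_B^2}{n_B},
\]
and the observable slack
\[
\Delta=\min\Bigl\{1,\ \bar w+\frac{\nu}{4(1-\alpha)}+\sum_Be^{-n_B/6}\Bigr\},
\]
with $\Delta=1$ if a stratum is empty. The function $F$ need not be monotone.

\begin{theorem}[Two-sided coverage and the oracle localization error]\label{thm:main}
Let Assumption~\ref{ass:causal} hold, and condition on the stratum sizes.
\begin{enumerate}[(i)]
\item For any inputs, $\cov(\hC)\ge1-\alpha-b$. If $G$ is continuous, then also
\[
\cov(\hC)\le1-\alpha+b+\Delta,\qquad \E\{G(\hQ)-(1-\alpha)\}^2\le3b^2+48\Delta .
\]
\item Use the inputs \eqref{eq:ie}. Suppose that, for some unknown $S\in\cA$, the vector $X_{S^c}$ is independent of $(X_S,V)$ given $T=t$. Let $K^S(x)=\prod_{j\in S}k_j(x_j)$ be the oracle kernel. Then $F=F_{K^S}$, and therefore
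\[
1-\alpha-\varepsilon(K^S)\ \le\ \cov(\hC)\ \le\ 1-\alpha+\varepsilon(K^S)+\Delta,
\]
where the upper bound assumes that $G$ is continuous. For a new unit with $X'\sim P_{K^S}$, the interval $[\hmu(X')\pm\hQ]$ covers $Y'(t)$ with probability at least $1-\alpha$, and at most $1-\alpha+\Delta$ if $F_{K^S}$ is continuous.
\end{enumerate}
\end{theorem}

With one kernel, $b\le\varepsilon(K)$, so part (i) yields the guarantee of Delbianco and Tohm\'e for a randomized interval. The thinning roughly doubles the kernel mass needed for that interval to be finite. In part (ii), one may let $\cA$ consist of all sets of size at most $s$, and then nothing has to be learned. The noise covariates may depend on one another arbitrarily, and so may the relevant ones. The lower bound alone could be had by taking the union of the intervals for all candidate sets. The upper bound shows that our interval pays only the variance-sized slack $\Delta$ for not knowing $S$.

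\begin{corollary}[ITE intervals]\label{cor:ite}
Let Assumption~\ref{ass:causal} hold, and index the interval and its error by the arm.
\begin{enumerate}[(a)]
\item If $Y_q$ is observed, report $\hC_1-Y_q$ when $T_q=0$ and $Y_q-\hC_0$ when $T_q=1$. The coverage of $\tau_q$ obeys the bounds of Theorem~\ref{thm:main} for arm $1-T_q$.
\item For a new unit, build $\hC_1$ and $\hC_0$ at miscoverage levels that sum to $\alpha$. Then $\{y_1-y_0:y_1\in\hC_1,\,y_0\in\hC_0\}$ covers $\tau_q$ with probability at least $1-\alpha-b_1-b_0$.
\end{enumerate}
\end{corollary}

\begin{remark}[The predictor]
A fitted $\hmu$ may itself depend on noise covariates. Replacing it by the constant function $\hmu(x_q)$ changes neither $G$ nor the center of the interval. The hypothesis of part (ii) then holds whenever $X_{S^c}\perp(X_S,Y(t))\mid T=t$. The simulation design of Delbianco and Tohm\'e has this property, with $p=20$ and $|S|=3$.
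\end{remark}

\section{The cost of not knowing the relevant covariates}\label{sec:rate}

Fix $s\ge1$, $\beta\in(0,1]$, $L>0$ and $\kappa\ge4$. Let $p>s$ and $x_q\in[0,1]^p$, and treat $\hmu$ as given. A procedure receives $n$ units of arm $t$, which it may divide between learning and calibration as it likes. Coverage is now averaged over all of them.

\begin{assumption}[Sparse and smooth score law]\label{ass:smooth}
We have $X\in[0,1]^p$ and $V\in[0,1]$. For some unknown set $S$ of size $s$,
\[
\|G_x-G_{x'}\|\le L\max_{j\in S}|x_j-x'_j|^\beta\quad\text{for all }x,x'.
\]
Each $G_x$ has a $\kappa$-Lipschitz density on $[0,1]$ with values in $[1/\kappa,\kappa]$.
\end{assumption}

We consider two classes of laws that satisfy Assumptions~\ref{ass:causal} and \ref{ass:smooth}.
\begin{itemize}
\item $\Pind$: given $T=t$, the vectors $X_S$ and $X_{S^c}$ are independent, and any $s+1$ coordinates have a joint density with values in $[1/\kappa,\kappa]$.
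\item $\Pdep$: given $T=t$, the vector $X$ has a density of at least $1/\kappa$ on $[0,1]^p$.
\end{itemize}
If the marginal density of $X$ is at least $1/(\eta\kappa)$, the second condition holds for every propensity score allowed by Assumption~\ref{ass:causal}.

The oracle interval has half-length $v_\alpha=G^{-1}(1-\alpha)$. We judge a prediction set by the larger of its coverage deficit and its excess length,
\[
\mathcal R(\hC,P)=\max\bigl\{1-\alpha-\cov(\hC),\ \E|\hC|-2v_\alpha\bigr\}.
\]
Put $M=\binom ps$, and let $r$ be the unique positive solution of
\begin{equation}\label{eq:rate}
n\,r^{2+s/\beta}=\log(1+Mr).
\end{equation}

\begin{theorem}[Minimax rate]\label{thm:rate}
There are positive constants $r_0,\gamma,c,C$, depending only on $(\alpha,\beta,s,L,\kappa)$, such that the following hold whenever $r\le r_0$.
\begin{enumerate}[(i)]
\item For every $P\in\Pind$, the interval of Section~\ref{sec:screen} satisfies
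\begin{equation}\label{eq:goal}
1-\alpha\le\cov(\hC)\le1-\alpha+Cr,\qquad \E|\hC|\le2v_\alpha+Cr .
\end{equation}
\item If $p\le n^\gamma$, the interval of Section~\ref{sec:balance} satisfies \eqref{eq:goal} for every $P\in\Pdep$.
\item Every prediction set, randomized or not, has $\sup_{P\in\Pind\cap\Pdep}\mathcal R(\hC,P)\ge cr$.
\end{enumerate}
\end{theorem}

Write $N=n^{\beta/(2\beta+s)}$. The substitution $r=z/N$ turns \eqref{eq:rate} into $z^{2+s/\beta}=\log(1+zM/N)$, so
\[
r\asymp
\begin{cases}
(M/n)^{\beta/(\beta+s)}, & M\le N,\\[2pt]
\{\log(eM/N)/n\}^{\beta/(2\beta+s)}, & M\ge N.
\end{cases}
\]
In the first regime, ignorance of $S$ costs as much as dividing the sample size by the number of candidate sets. In the second, the cost is logarithmic but the exponent is worse. The theorem applies equally to the effect $\tau_q$ of a unit whose factual outcome is observed. Indeed, subtracting that outcome preserves coverage and length, and the lower bound uses laws with $Y(1-t)=0$.

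We now compare this rate with what a learned kernel can achieve.

\begin{definition}\label{def:rule}
A \emph{kernel rule} splits the $n$ units into a training fold and a calibration fold. From the training fold, the calibration covariates and independent randomness, it chooses a level in $[1-\alpha,1]$ and weights $p_i\ge0$ and $p_\infty\ge\max_ip_i$ that sum to one. It reports $[\hmu(x_q)\pm\hQ]$. Here $\hQ$ is the quantile at the chosen level, truncated at $1$, of the law with mass $p_i$ at each calibration score $V_i$ and mass $p_\infty$ at $+\infty$.
\end{definition}

For a given score, this covers the procedure in Theorem~1 of Delbianco and Tohm\'e with any kernel and any bandwidth rule. Truncation only shortens their interval and leaves its coverage unchanged.

\begin{proposition}[A barrier for learned kernels]\label{prop:kernel}
There are $c>0$ and $n_0$, depending only on $(\alpha,\beta,s,L,\kappa)$, such that for $n\ge n_0$ and $p\ge2s+6$ every kernel rule has
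\[
\sup_{P\in\Pind\cap\Pdep}\mathcal R(\hC,P)\ \ge\ c\,(n\log n)^{-\beta/(2\beta+s)} .
\]
\end{proposition}

The ratio of this bound to $r$ grows as a power of $n$ whenever $M\le N^{1-\epsilon}$ for a fixed $\epsilon>0$. For $\beta=1$, $s=3$ and $p=20$, and ignoring logarithms, the bound of Min et al.\ (2026) is $n^{-1/22}$, no kernel rule improves on $n^{-1/5}$, and our intervals attain the optimal $n^{-1/4}$.

\section{Implementation}\label{sec:impl}

The constants $C_1$ and $C_2$ below depend only on $(\alpha,\beta,s,L,\kappa)$ and are determined in the proofs.

\subsection{Independent noise covariates}\label{sec:screen}
We retain as many candidate sets as the variance allows, which is of order $1/r$. Let $h=r^{1/\beta}$, and let $k_j$ be the indicator of an interval $I_j\subset[0,1]$ of length $h$ that contains $x_{q,j}$. For each unit put $Z=\{j:X_j\in I_j\}$. Let $\cS$ be the family of all sets of at most $s$ coordinates, and put
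\[
\ell=\min\bigl\{|\cS|,\ \lfloor1/(2s\kappa^2r)\rfloor\bigr\}.
\]
\begin{enumerate}[1.]
\item On the first $\lfloor n/2\rfloor$ units, compute for each $B\in\cS$ the empirical distribution function $\widehat H_B$ of the scores of units with $B\subseteq Z$. Set it to zero if there are none. For $A\in\cS$ put $\widehat\Theta_A=\sum_{B\subseteq A}(-1)^{|A\setminus B|}\widehat H_B$.
\item Let $\cA$ consist of the $\ell$ sets with the largest $\|\widehat\Theta_A\|$, together with all their subsets.
\item On the remaining units, run Section~\ref{sec:procedure} with the inputs \eqref{eq:ie} and with $\alpha-C_1r$ in place of $\alpha$. Truncate $\hQ$ at $1$.
\end{enumerate}
When $\ell=|\cS|$, steps 1 and 2 return $\cA=\cS$ whatever the data.

\subsection{Dependent covariates}\label{sec:balance}
Without independence, the cancellation has to be enforced in the sample. We use weights that trade worst-case bias against variance, in the manner of Donoho (1994) and Armstrong and Koles\'ar (2021). Let $\mathcal F$ be the set of $f:[0,1]^p\to[0,1]$ that satisfy $|f(x)-f(x')|\le L\max_{j\in A}|x_j-x_j'|^\beta$ for some $A$ of size $s$. Let $w\in\R^n$ minimize the strictly convex function
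\[
J(w)=b(w)+\|w\|_2^2+\|w\|_\infty,\qquad b(w)=\sup_{f\in\mathcal F}\Bigl|\sum_iw_if(X_i)-f(x_q)\Bigr|.
\]
These weights use neither outcomes nor a propensity model. Put $\hG(v)=\sum_iw_i\ind\{V_i\le v\}$, $\bar v=1-\alpha/(4\kappa)$ and $\lambda=1-\alpha+C_2r$. Report $[\hmu(x_q)\pm\hQ]$ with
\[
\hQ=\min\bigl\{\bar v,\ \inf\{v:\hG(v)\ge\lambda\}\bigr\}.
\]

\section{Discussion}\label{sec:discussion}

For coverage at a point, selecting the relevant covariates and then localizing is not the best use of the data in moderate dimension. It is better to keep many candidates and combine them so that the wrong ones cancel. Equation~\eqref{eq:rate} shows when this advantage runs out.

The results have limits. The gain over selection requires $\binom ps\ll n^{\beta/(2\beta+s)}$, which means very large samples unless $s$ and $p$ are small, and we report no experiments. The intervals of Section~\ref{sec:impl} take $(s,\beta,L,\kappa)$ as known. For dependent covariates the exponent $\gamma$ from our proof is small, and we do not know the rate for larger $p$. For a new unit, Corollary~\ref{cor:ite}(b) still uses a union bound, and we claim no optimality for it.

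\appendix
\section{Proofs}

The constants $c$ and $C$ depend only on $(\alpha,\beta,s,L,\kappa)$ and may change from line to line. We take $r_0$ as small as needed.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Part (i).} We have $\cov(\hC)=\E G(\hQ)$. If a stratum is empty or $\bar w>\alpha$, then $G(\hQ)=1$ and $\Delta\ge\alpha$, so all claims hold. Assume otherwise. Given the sizes, the scores in stratum $B$ are i.i.d.\ from $F_{K_B}$, independently across strata.

We first remove ties. Let $z_1,z_2,\dots$ list the atoms of $G$ and of the $F_{K_B}$. Replace each score $V$ by
\[
V+\sum_{k:\,z_k<V}2^{-k}+\omega\sum_{k:\,z_k=V}2^{-k},
\]
with its own independent uniform variable $\omega$ on $[0,1]$. This preserves strict order and breaks ties at random. Each distribution function $H$ involved becomes continuous. Its new value at any point is $(1-u)H(v-)+uH(v)$, where $v$ is the corresponding original score and $u\in[0,1]$ does not depend on $H$. Thus neither $b$ nor $G(\hQ)$ increases, and $G(\hQ)$ is unchanged if $G$ was continuous. We may therefore assume that all these functions are continuous.

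Extend each stratum to an infinite i.i.d.\ sequence, and let $Q$ be the threshold obtained when $N_B>n_B$ is allowed. Then $\hQ\ge Q$. The Chernoff bound for the Poisson law gives
\begin{equation}\label{eq:fail}
\Prob(\hQ\ne Q)\le\sum_Be^{-(2\log2-1)n_B/2}\le\sum_Be^{-n_B/6}.
\end{equation}
The kept scores now form independent Poisson processes with mean measures $(n_B/2)F_{K_B}$. Let $R(v)$ be the total weight of the kept scores in $[v,\infty)$, and put $D(v)=R(v)-\{1-F(v)\}$. As $v$ decreases from $\infty$ to $0$, the process $D$ is right-continuous, starts at zero, and has independent centered increments. It is a martingale with $\E D(0)^2=\nu$, and $Q$ is a stopping time in this direction. Hence
\[
\E D(Q)=0,\qquad \E D(Q)^2\le\nu .
\]

The running sum starts at $0\le\alpha-\bar w$ and its upward jumps are at most $\bar w$, so $R(Q)\le\alpha$. Moreover, either $R(Q)>\alpha-\bar w$ or $R(Q)=R(0)=1+D(0)$. Therefore
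\[
F(Q)-(1-\alpha)=D(Q)+\{\alpha-R(Q)\},\qquad
0\le\alpha-R(Q)\le\bar w+\{-D(0)-(1-\alpha)\}_+ .
\]
Since $(z-a)_+\le\min\{|z|,z^2/(4a)\}$ for $a>0$, we obtain
\[
0\le\E F(Q)-(1-\alpha)\le\bar w+\frac{\nu}{4(1-\alpha)},\qquad
\bigl[\E\{F(Q)-(1-\alpha)\}^2\bigr]^{1/2}\le2\sqrt\nu+\bar w .
\]
The three claims follow from $|F(Q)-G(Q)|\le b$, $\hQ\ge Q$ and \eqref{eq:fail}. For the last one we also use $(b+2\sqrt\nu+\bar w)^2\le3b^2+12\nu+3\bar w$.

\emph{Part (ii).} Write $F_B=F_{K_B}$. The kernel $K_B$ is a function of $x_S$ times a function of $x_{S^c}$. By independence, the second factor cancels from
\[
F_B(v)=\frac{\E[K_B(X)\ind\{V\le v\}\mid T=t]}{\E[K_B(X)\mid T=t]} .
\]
The first factor depends on $B$ only through $B\cap S$, so $F_B=F_{B\cap S}$. For $A\in\cA$ put $\theta_A=\sum_{B\subseteq A}(-1)^{|A\setminus B|}F_B$. If $j\in A\setminus S$, pairing each $B\not\ni j$ with $B\cup\{j\}$ shows that $\theta_A=0$. Thus, whether or not $S\in\cA$,
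\begin{equation}\label{eq:mobius}
F=\sum_{A\in\cA}\theta_A=\sum_{A\in\cA,\ A\subseteq S}\theta_A .
\end{equation}
If $S\in\cA$, M\"obius inversion gives $F=F_S$. The first factor of $K_S$ is $K^S$, so $F_S=F_{K^S}$ and $b\le\varepsilon(K^S)$. For the last claim, apply part (i) with $F_{K^S}$ in place of $G$, for which $b=0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:ite}]
In (a), the effect is covered exactly when the missing outcome is. In (b), it is covered whenever both outcomes are, and the union bound applies.
\end{proof}

For the two upper bounds in Theorem~\ref{thm:rate} it suffices to show that
\begin{equation}\label{eq:suffices}
0\le\E G(\hQ)-(1-\alpha)\le Cr,\qquad \E\{G(\hQ)-(1-\alpha)\}^2\le Cr .
\end{equation}
Indeed, $G^{-1}$ has a $\kappa^4$-Lipschitz derivative on $[0,1]$, so for $\hQ\in[0,1]$,
\[
\hQ-v_\alpha\le\frac{G(\hQ)-(1-\alpha)}{G'(v_\alpha)}+\kappa^4\{G(\hQ)-(1-\alpha)\}^2 .
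\]
Taking expectations gives \eqref{eq:goal}. Note also that \eqref{eq:rate} implies $n\ge1/(2r)$, so $n$ is large.

\begin{proof}[Proof of Theorem~\ref{thm:rate}(i)]
All probabilities refer to arm $t$. Put $\sigma^2=1/(nh^s)=r^2/\log(1+Mr)$. Since $|\cS|\le2^sM$ and $h\le r$,
\begin{equation}\label{eq:budget}
\ell\sigma^2\le Cr\,\frac{\min(Mr,1)}{\log(1+Mr)}\le Cr,\qquad \ell h\le\frac1{2s\kappa^2}.
\end{equation}

\emph{The slack.} Condition on the first half of the sample. We have $|U|\le s\ell$, $|\cA|\le2^s\ell$ and $\sum_B|a_B|\le4^s\ell$. Stratum $B$ is the event $Z\cap U=B$, which has probability at least
\[
\Prob(B\subseteq Z)-\sum_{j\in U\setminus B}\Prob(B\cup\{j\}\subseteq Z)\ \ge\ \frac{h^{|B|}}{\kappa}-s\ell\kappa h^{|B|+1}\ \ge\ \frac{h^{|B|}}{2\kappa}.
\]
By the Chernoff bound, $n_B\ge nh^{|B|}/(8\kappa)$ for all $B\in\cA$, except with probability at most $|\cA|e^{-c/\sigma^2}\le C\ell\sigma^2$. On this event, $\sum_Be^{-n_B/6}\le C\ell\sigma^2$. At most $\ell$ sets $B$ have size $s$, and these have $a_B=1$. All others have $1/n_B\le Ch\sigma^2$. Since the $a_B$ are integers,
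\[
\bar w\le\nu\le C\sigma^2(\ell+h\ell^2).
\]
By \eqref{eq:budget}, $\E\Delta\le Cr$ at any miscoverage level in $[\alpha/2,\alpha]$.

\emph{The error.} Under $\Pind$, $X_{S^c}$ is independent of $(X_S,V)$. Let $H_B$ be the distribution function of $V$ given $B\subseteq Z$, and put $\Theta_A=\sum_{B\subseteq A}(-1)^{|A\setminus B|}H_B$. As before, $H_B=H_{B\cap S}$, $\Theta_A=0$ unless $A\subseteq S$, and $H_S=\sum_{A\subseteq S}\Theta_A$. Also $\|H_S-G\|\le Lh^\beta=Lr$.

For $B\in\cA$ with $B\subseteq S$, $F_B$ is the law of $V$ given $Z\cap U\cap S=B$. This event is contained in $\{B\subseteq Z\}$ and has conditional probability at least $1-s\kappa^2h$ given it. So $\|F_B-H_B\|\le s\kappa^2r$, and \eqref{eq:mobius} yields
\begin{equation}\label{eq:missed}
b\le Cr+\sum_{A\subseteq S,\ A\notin\cA}\|\Theta_A\| .
\end{equation}
In particular $b\le C$. If $\ell=|\cS|$, the sum is empty.

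Suppose that $\ell<|\cS|$. Then $\ell\ge c/r\ge2^{s+1}$, $Mr\ge c$ and $|\cS|/\ell\le CMr$. The empirical distribution function of $m$ i.i.d.\ observations is farther than $z$ from the truth with probability at most $2e^{-2mz^2}$ (Massart, 1990). The number of observations in $\widehat H_B$ is binomial with mean at least $c/\sigma^2$. Averaging over this number gives, for $0<z\le1$,
\[
\Prob(\|\widehat H_B-H_B\|>z)\le2\exp\{-c(1-e^{-2z^2})/\sigma^2\}\le2\exp\{-cz^2/(2\sigma^2)\},
\]
and the probability vanishes for $z>1$. Hence $\xi_A=\|\widehat\Theta_A-\Theta_A\|$ satisfies $\E\exp(c\xi_A^2/\sigma^2)\le C$ for every $A\in\cS$. In particular $\E\xi_A\le C\sigma\le Cr$.

Let $\zeta$ be the $\lceil\ell/2\rceil$-th largest of the $\xi_A$. Then $(\ell/2)\exp(c\zeta^2/\sigma^2)\le\sum_A\exp(c\xi_A^2/\sigma^2)$, so Jensen's inequality gives
\[
\E\zeta^2\le C\sigma^2\log(C|\cS|/\ell)\le C\sigma^2\log(1+Mr)=Cr^2 .
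\]
Take $A\subseteq S$ with $A\notin\cA$. At least $\ell-2^s\ge\ell/2$ of the top $\ell$ sets $A'$ are not subsets of $S$, and each of them has $\xi_{A'}=\|\widehat\Theta_{A'}\|\ge\|\widehat\Theta_A\|$. Thus $\|\Theta_A\|\le\xi_A+\zeta$.

In both cases \eqref{eq:missed} gives $\E b\le C_1r$ for a constant $C_1$, and then $\E b^2\le Cr$. Apply Theorem~\ref{thm:main}(i) at level $\alpha-C_1r\ge\alpha/2$, and average over the first half and the stratum sizes. Truncation at $1$ does not change $G(\hQ)$, so \eqref{eq:suffices} holds.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}(ii)]
Let $J=\min_wJ(w)$, so that $J\le J(0)=1$.

\emph{Step 1: $\E J\le Cr$.} It suffices to exhibit good weights, which may depend on the unknown density $d$ of $X$ in arm $t$. We correct the residual of a Monte Carlo approximation repeatedly with fresh data, an idea that goes back to Halton (1962).

Let $m=\lceil6+2s/\beta\rceil$. Since $r\le(M/n)^{\beta/(\beta+s)}$ and $M\le p^s$, we can choose $\gamma>0$ so that $p\le n^\gamma$ implies
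\begin{equation}\label{eq:smallp}
M^m\le r^{-\beta/(2s)} .
\end{equation}
Then $Mr\le1$, and \eqref{eq:rate} gives $Mr^{-s/\beta}\le2nr$ and $n\le r^{-2-s/\beta}$.

For an integer $l\ge2$, cut $[0,1]$ into $l$ equal cells. Let $\Phi_l$ be the span of the functions on $[0,1]^p$ that depend only on the cells of at most $s$ coordinates. The orthogonal projection onto $\Phi_l$ in $L^2([0,1]^p)$ has kernel
\[
\Pi_l(x,x')=\sum_{|A|\le s}\ \prod_{j\in A}\bigl(l\,\ind\{x_j,x_j'\text{ share a cell}\}-1\bigr),
\]
because each factor projects onto the step functions of mean zero in one coordinate. Every $A$ lies in some set of size $s$, so
\[
|\Pi_l(x,x')|\le\|\Pi_l(x,\cdot)\|_2^2=\sum_{|A|\le s}(l-1)^{|A|}\le Ml^s,\qquad
\|\Pi_l(x,\cdot)\|_1\le\sum_{|A|\le s}2^{|A|}\le3^sM .
\]
Take $l_0=\lceil r^{-1/\beta}\rceil$ and $l_1=l_0\lceil r^{-1/(2s)}\rceil$. Then $\Phi_{l_0}\subseteq\Phi_{l_1}$, $Ml_0^s\le Cnr$ and $Ml_1^s\le Cn\sqrt r$.

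Form $m$ disjoint groups of $n'=\lfloor n/m\rfloor$ units, and give any remaining units weight zero. Start from $u_0=\Pi_{l_0}(x_q,\cdot)$. For $j=1,\dots,m$ put
\[
w_i=\frac{u_{j-1}(X_i)}{n'd(X_i)}\quad(i\text{ in group }j),\qquad
u_j=u_{j-1}-\sum_{i\text{ in group }j}w_i\,\Pi_{l_1}(X_i,\cdot).
\]
Every $u_j$ lies in $\Phi_{l_1}$. Given the earlier groups, the last sum therefore has i.i.d.\ terms and mean $u_{j-1}$. It follows that
\[
\E\|u_j\|_2^2\le\frac{\kappa Ml_1^s}{n'}\,\E\|u_{j-1}\|_2^2,\qquad
\E\|u_j\|_1\le(1+3^sM)\,\E\|u_{j-1}\|_1 .
\]
Thus $\E\|u_j\|_2^2\le Cnr^{1+j/2}$ and $\E\|u_j\|_1\le CM^{j+1}$ for $0\le j\le m$. Also $\E\|u_j\|_\infty\le Cnr$. This is immediate for $j=0$, and for $j\ge1$ it follows from $\|u_j\|_\infty\le(Ml_1^s)^{1/2}\|u_j\|_2$. Consequently
\[
\E\|w\|_2^2\le Cr,\qquad \E\|w\|_\infty\le Cr,\qquad \E\|w\|_1\le CM^m,\qquad \E\|u_m\|_2^2\le Cr^2,
\]
where the last bound uses $n\le r^{-2-s/\beta}$ and the choice of $m$.

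For $f\in\mathcal F$, let $f_0\in\Phi_{l_0}$ and $f_1\in\Phi_{l_1}$ be its cell averages on the two grids. Summing the recursion gives
\[
\sum_iw_if_1(X_i)=\int(u_0-u_m)f_1=f_0(x_q)-\int u_mf_1 .
\]
Since $|f-f_0|\le Lr$ and $|f-f_1|\le Lr^{1+\beta/(2s)}$,
\[
b(w)\le Lr+\|u_m\|_2+Lr^{1+\beta/(2s)}\|w\|_1 .
\]
By \eqref{eq:smallp}, the right side has mean at most $Cr$.

\emph{Step 2: calibration.} Condition on the covariates, let $w$ now be the minimizer, and let $\lambda\in[1-\alpha,1-\alpha/2]$. Write $G_i=G_{X_i}$ and $D=\hG-\sum_iw_iG_i$. For each $v$ the function $x\mapsto G_x(v)$ belongs to $\mathcal F$, so $\|\sum_iw_iG_i-G\|\le J$.

By symmetrization, $\E\|D\|^4\le16\,\E\sup_v|\sum_i\epsilon_iw_i\ind\{V_i\le v\}|^4$ with independent random signs $\epsilon_i$. Given the scores, the supremum is a maximum of partial sums. The inequalities of Doob and Khintchine then give $\E\|D\|^4\le C\|w\|_2^4$. Thus $\zeta=\|\hG-G\|$ satisfies $\E\zeta^4\le CJ^2$.

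The scores are almost surely distinct. So if $\hG$ reaches $\lambda$ by $\bar v$, then $0\le\hG(\hQ)-\lambda\le\|w\|_\infty\le J$. Otherwise $\hG(\bar v)<\lambda\le G(\bar v)-\alpha/4$, whence $|\hG(\hQ)-\lambda|\le\zeta$ and $\zeta\ge\alpha/4$. In both cases $|\hG(\hQ)-\lambda|\le J+\min(\zeta,4\zeta^2/\alpha)$. Hence
\begin{equation}\label{eq:moments}
\E|\hG(\hQ)-\lambda|\le CJ,\qquad \E\{G(\hQ)-\lambda\}^4\le CJ^2 .
\end{equation}
With $v^*=G^{-1}(\lambda)\le\bar v$, this also gives $\E(\hQ-v^*)^4\le CJ^2$.

It remains to bound $\E D(\hQ)$. The hazard rates $G_i'/(1-G_i)$ are at most $4\kappa^3/\alpha$ on $[0,\bar v]$. So
\[
\Lambda(v)=\sum_iw_i\bigl(\ind\{V_i\le v\}-G_i(v)\bigr)\frac{G_i'(v)}{1-G_i(v)}
\]
has mean zero and variance at most $CJ$ there. The process $D(v)+\int_0^v\Lambda$ is the weighted sum of the counting-process martingales
\[
\ind\{V_i\le v\}-\int_0^v\ind\{V_i>z\}\frac{G_i'(z)}{1-G_i(z)}\,dz .
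\]
Optional stopping gives $\E D(\hQ)=-\E\int_0^{\hQ}\Lambda=-\E\int_{v^*}^{\hQ}\Lambda$. By the Cauchy--Schwarz and Markov inequalities,
\[
|\E D(\hQ)|\le C\sqrt J\int_0^{\bar v}\Prob\bigl(|\hQ-v^*|\ge|v-v^*|\bigr)^{1/2}dv
\le C\sqrt J\int_\R\min(1,J/z^2)\,dz\le CJ .
\]
With \eqref{eq:moments}, we get $|\E G(\hQ)-\lambda|\le CJ$ and $\E\{G(\hQ)-\lambda\}^2\le CJ$. Average over the covariates. By Step 1, both bounds become $C_2r$ for a constant $C_2$ that does not depend on $\lambda$. The choice $\lambda=1-\alpha+C_2r$ gives \eqref{eq:suffices}.
\end{proof}

\paragraph{Perturbations for the lower bounds.}
In the next two proofs $X$ is uniform on $[0,1]^p$, $T$ is an independent fair coin, $Y(1-t)=0$, and $Y(t)=\hmu(X)\pm V$ with an independent fair sign. The other arm then carries no information.

For $h\le1/6$, let $\phi_j$ be the tent function of height one and half-width $h$ at $x_{q,j}$, minus a multiple of the same tent moved by $2h$ toward the farther endpoint of $[0,1]$. Choose the multiple in $[1/2,1]$ so that $\int_0^1\phi_j=0$. Then $\phi_j(x_{q,j})=1$, $|\phi_j|\le1$ and $\int_0^1\phi_j^2\le2h$. The function is $(1/h)$-Lipschitz, and its support has length at most $4h$. For $|S|=s$ put
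\[
\phi_S(x)=\prod_{j\in S}\phi_j(x_j),\qquad \delta=c_1h^\beta,\qquad c_1=\min\{2L/s,\ 2^{-s/2}/4\}.
\]
The $\phi_S$ are mutually orthogonal in $L^2([0,1]^p)$. Since $\min(2,sz)\le2sz^\beta$ for $z\ge0$,
\begin{equation}\label{eq:bump}
\frac\delta4|\phi_S(x)-\phi_S(x')|\le L\max_{j\in S}|x_j-x_j'|^\beta,\qquad
\delta^2\int\phi_S^2\le\frac{h^{2\beta+s}}{16}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:rate}(iii)]
Take $h=r^{1/\beta}$, so that $\delta=c_1r$. Under $P_0$ let $V$ have density $g_0(v)=3/2-v$ on $[0,1]$, independently of $X$. Under $P_S$ let its conditional density be $g_0(v)+\delta\phi_S(x)(2v-1)$. This changes the distribution function by $-\delta\phi_S(x)v(1-v)$. By \eqref{eq:bump}, all these laws lie in $\Pind\cap\Pdep$.

Let $\bar P$ be the average of the $M$ laws $P_S^n$. Orthogonality, the bound $\int_0^1(2v-1)^2/g_0(v)\,dv\le1$ and \eqref{eq:rate} give
\begin{equation}\label{eq:chi}
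\chi^2(\bar P,P_0^n)\le\frac1{M^2}\sum_S\Bigl\{\Bigl(1+\delta^2\int\phi_S^2\Bigr)^n-1\Bigr\}\le\frac{\exp(nr^{2+s/\beta})-1}{M}=r .
\end{equation}
Independent auxiliary randomness does not change this divergence.

Suppose that the risk is at most $\rho\ge0$ under all these laws. We may assume that $\hmu(x_q)=0$ and $\hC\subseteq[-1,1]$. Let $\pi_0$ be the law of $Y_q(t)$ under $P_0$. Its law under $P_S$ is the same for all $S$; call it $\pi_1$. Let $v_0\in(0,1)$ be the value of $v_\alpha$ under $P_0$, and let $\mathsf d$ be the Lebesgue measure of $\hC\,\triangle\,[-v_0,v_0]$. The usual excess-mass identity (compare Ohn, 2026, Lemma~3.1) reads
\[
\frac{g_0(v_0)}2\bigl(|\hC|-2v_0\bigr)-\bigl\{\pi_0(\hC)-(1-\alpha)\bigr\}
=\frac12\int_{\hC\triangle[-v_0,v_0]}\bigl||y|-v_0\bigr|\,dy\ \ge\ \frac{\mathsf d^2}{16}.
\]
The identity holds because $\pi_0$ has density $g_0(|y|)/2$. The inequality holds because $\{y:||y|-v_0|\le z\}$ has measure at most $4z$. Taking expectations under $P_0$ gives
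\[
\E_0\mathsf d^2\le32\rho,\qquad \E_0\pi_0(\hC)\le1-\alpha+\rho .
\]

Next, $\pi_1-\pi_0$ has density $\delta(2|y|-1)/2$, so $\pi_1(\hC)\le\pi_0(\hC)-\delta v_0(1-v_0)+\delta\mathsf d/2$. The density of $\pi_1$ is at most one, so $\mathrm{Var}_0\,\pi_1(\hC)\le\E_0\mathsf d^2$. By the Cauchy--Schwarz inequality and \eqref{eq:chi},
\begin{align*}
1-\alpha-\rho\le\E_{\bar P}\,\pi_1(\hC)&\le\E_0\pi_1(\hC)+\sqrt{32\rho r}\\
&\le1-\alpha+\rho-\delta v_0(1-v_0)+\delta\sqrt{8\rho}+\sqrt{32\rho r}.
\end{align*}
Since $\delta\le\sqrt r$, we get $c_1v_0(1-v_0)\,r\le2\rho+9\sqrt{\rho r}$. This forces $\rho\ge cr$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:kernel}]
Take $h=(n\log n)^{-1/(2\beta+s)}$, and let $W$ be standard logistic and independent of $X$. Put $V=\expit W$ under $P_0$, and $V=\expit\{W+\delta\phi_S(X)\}$ under $P_S$. With $z=\delta\phi_S(x)$, the conditional distribution function is $\expit(\logit v-z)$ and the density is $e^z/\{v+e^z(1-v)\}^2$. Since $\expit$ is $(1/4)$-Lipschitz, \eqref{eq:bump} shows that these laws lie in $\Pind\cap\Pdep$ for large $n$. Suppose that the risk is at most $\rho\ge0$ under all of them. We may assume $\rho\le\alpha/3$.

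\emph{The rule under $P_0$.} Here $V$ is uniform. Let $\mathcal G$ be the information from which the weights and the level are chosen, and put $\Psi=\E_0[\hQ\mid\mathcal G]-(1-\alpha)$. For i.i.d.\ scores and fixed weights with $p_\infty\ge\max_ip_i$, the weighted conformal interval has coverage at least its level (Barber et al., 2023, Theorem~2). Hence $0\le\Psi\le1$. The bound on excess length gives $\E_0\Psi\le\rho/2$.

Put $v_1=\alpha(1-\alpha)/6$ and $v_2=1-\alpha/3$. Markov's inequality, applied to $\hQ$ and to $\sum_ip_i\ind\{V_i\le v_1\}$, gives
\[
P_0(\hQ>v_2)\le1-\alpha/3,\qquad P_0(\hQ\le v_1)\le\alpha/6 .
\]
When $\hQ<1$, let $I$ be the calibration unit whose score equals $\hQ$. Define
\[
E_S=\{v_1<\hQ\le v_2,\ \phi_S(X_I)=0\}.
\]
The probability that some unit has $\phi_j(X_{ij})\ne0$ for more than $p/2$ coordinates is at most $n2^p(4h)^{p/2}\le n(16h)^{s+3}=o(1)$. Outside that event, $\phi_S(X_I)=0$ for at least half of the sets $S$. We can therefore fix $S$ with $P_0(E_S)\ge\alpha/12-o(1)$.

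\emph{The training fold cannot react.} The log likelihood ratio of $P_S$ to $P_0$ for one unit is at most $\delta|\phi_S(X)|$ in absolute value, because the logistic log density is $1$-Lipschitz. Its mean under $P_S$ is at most the $\chi^2$ divergence, hence at most $C\delta^2\int\phi_S^2$. By \eqref{eq:bump}, the log likelihood ratio $\mathcal L$ of the training fold has mean $O(1/\log n)$ and variance at most $1/(16\log n)$ under $P_S$. For large $n$, Bernstein's inequality gives
\[
P_S(\mathcal L>1)\le\exp\Bigl\{-\frac{1/8}{1/(16\log n)+\delta/3}\Bigr\}\le\frac1n .
\]
The rest of $\mathcal G$ is independent of the training fold and has the same law under $P_S$ and $P_0$. Thus $\E_S\Psi\le e\,\E_0\Psi+1/n\le2\rho+1/n$.

\emph{The calibration fold reacts too little.} For $z\in[0,\delta]$, let $P^z$ be the law under which the training fold follows $P_S$ and the calibration scores are $\expit\{W_i+z\phi_S(X_i)\}$. As above, its Kullback--Leibler divergence from $P_0^n$ is $O(1/\log n)$. By Pinsker's inequality, $P^z(E_S)\ge\alpha/13$ for all such $z$ once $n$ is large.

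Put $\Gamma(z)=\E^z\expit(\logit\hQ-z)$. Then $\Gamma(0)=1-\alpha+\E_S\Psi$, and $\Gamma(\delta)$ is the coverage under $P_S$. Hold $\mathcal G$ and the $W_i$ fixed. As a function of $z$, $\logit\hQ$ is either identically infinite, or continuous and piecewise linear with slope $\phi_S(X_I)\le1$. So $\expit(\logit\hQ-z)$ is nonincreasing in $z$, and its derivative is at most $-c$ whenever $E_S$ occurs. Integrating,
\[
1-\alpha-\rho\le\Gamma(\delta)\le\Gamma(0)-c\int_0^\delta P^z(E_S)\,dz\le1-\alpha+2\rho+\frac1n-\frac{c\alpha\delta}{13}.
\]
Since $n\delta\to\infty$, we conclude that $\rho\ge c\delta$ for large $n$.
\end{proof}

\section*{References}
\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Armstrong, T. B. and Koles\'ar, M. (2021). Finite-sample optimal estimation and inference on average treatment effects under unconfoundedness. \emph{Econometrica} 89.
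\item Barber, R. F., Cand\`es, E. J., Ramdas, A. and Tibshirani, R. J. (2021). The limits of distribution-free conditional predictive inference. \emph{Inf. Inference} 10.
\item Barber, R. F., Cand\`es, E. J., Ramdas, A. and Tibshirani, R. J. (2023). Conformal prediction beyond exchangeability. \emph{Ann. Statist.} 51.
\item Bhattacharyya, A. and Barber, R. F. (2024). Group-weighted conformal prediction. arXiv:2401.17452.
\item Brown, L. D. and Low, M. G. (1996). A constrained risk inequality with applications to nonparametric functional estimation. \emph{Ann. Statist.} 24.
\item Collier, O., Comminges, L. and Tsybakov, A. B. (2017). Minimax estimation of linear and quadratic functionals on sparsity classes. \emph{Ann. Statist.} 45.
\item Conrad, A., Isaev, R., Belomestny, D., Moulines, E. and Samsonov, S. (2026). Beyond marginal validity: finite-sample guarantees for localized conformal prediction. arXiv:2608.06206.
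\item Delbianco, F. and Tohm\'e, F. (2026). Localized conformal inference for individual treatment effects. arXiv:2608.09612.
\item Derumigny, A. and Schmidt-Hieber, J. (2023). On lower bounds for the bias-variance trade-off. \emph{Ann. Statist.} 51.
\item Donoho, D. L. (1994). Statistical estimation and optimal recovery. \emph{Ann. Statist.} 22.
\item Gibbs, I., Cherian, J. J. and Cand\`es, E. J. (2025). Conformal prediction with conditional guarantees. \emph{J. R. Stat. Soc. B} 87.
\item Goldenshluger, A. and Lepski, O. (2008). Universal pointwise selection rule in multivariate function estimation. \emph{Bernoulli} 14.
\item Guan, L. (2023). Localized conformal prediction: a generalized inference framework for conformal prediction. \emph{Biometrika} 110.
\item Halton, J. H. (1962). Sequential Monte Carlo. \emph{Proc. Cambridge Philos. Soc.} 58.
\item Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. \emph{Ann. Math. Statist.} 19.
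\item Hore, R. and Barber, R. F. (2025). Conformal prediction with local weights: randomization enables robust guarantees. \emph{J. R. Stat. Soc. B} 87.
\item Kuo, F. Y., Sloan, I. H., Wasilkowski, G. W. and Wo\'zniakowski, H. (2010). On decompositions of multivariate functions. \emph{Math. Comp.} 79.
\item Lei, J. and Wasserman, L. (2014). Distribution-free prediction bands for non-parametric regression. \emph{J. R. Stat. Soc. B} 76.
\item Lei, L. and Cand\`es, E. J. (2021). Conformal inference of counterfactuals and individual treatment effects. \emph{J. R. Stat. Soc. B} 83.
\item Massart, P. (1990). The tight constant in the Dvoretzky--Kiefer--Wolfowitz inequality. \emph{Ann. Probab.} 18.
\item Min, Y., Peng, L. and Zou, C. (2026). A unified theory of conditional coverage in conformal prediction with applications. arXiv:2605.11602.
\item Ohn, I. (2026). Coverage and shape of conformal highest-density sets: a minimax theory. arXiv:2611.11909.
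\item Sesia, M., Wang, Y. X. R. and Tong, X. (2025). Adaptive conformal classification with noisy labels. \emph{J. R. Stat. Soc. B} 87.
\item Storey, J. D., Taylor, J. E. and Siegmund, D. (2004). Strong control, conservative point estimation and simultaneous conservative consistency of false discovery rates: a unified approach. \emph{J. R. Stat. Soc. B} 66.
\item Tibshirani, R. J., Barber, R. F., Cand\`es, E. J. and Ramdas, A. (2019). Conformal prediction under covariate shift. \emph{Adv. Neural Inf. Process. Syst.} 32.
\item Yang, Y. and Tokdar, S. T. (2015). Minimax-optimal nonparametric regression in high dimensions. \emph{Ann. Statist.} 43.
\end{list}

\end{document}
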